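# The Exact Minimax Risk of Estimating Wasserstein Distance on a Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Wasserstein distance on a phylogenetic tree is the population quantity behind the weighted UniFrac distance. Wang, Cai and Li determined its minimax risk, up to constant factors, over binary trees with at most $s$ nodes and height at most $d$. We determine this risk up to a factor $1+o(1)$, under weaker conditions and for unequal sample sizes. For tall trees with branch lengths in $[1,M]$ and $n$ reads per sample, it is

$$(2\beta_*^2+o(1))\,\frac{Ms\log_2(2^{d+2}/s)}{n\log(s/d)},$$

where $\beta_*=0.28016\ldots$ is Bernstein's constant. For short trees the risk is governed by a multivariate analogue of $\beta_*$, which also gives the exact risk on a broad family of individual trees. This constant can be strictly smaller than the sum of the constants of the separate branches. The risk is attained by an estimator that corrects the bias of whole clades jointly.

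**Keywords:** Bernstein's constant; Non-smooth functional; Phylogenetic tree; Sharp minimax risk

## 1 Introduction

A microbial community can be described by a probability distribution on the nodes of a phylogenetic tree. Two communities $P$ and $Q$ are commonly compared through the weighted UniFrac distance (Lozupone et al., 2007). Evans and Matsen (2012) identified it as the plug-in estimator of the Wasserstein distance $D(P,Q)$ on the tree. Since $D$ is not smooth, this estimator is badly biased on large trees.

Wang, Cai, and Li (2021) reduced the bias by moment screening. They considered binary trees with at most $s$ nodes and height at most $d$. Assuming $n\log n\gg s\log(2^{d+2}/s)$ and $\log n\le C_1\log(s/d)$, they proved that the minimax mean squared error has order $s\log(2^{d+2}/s)/(n\log n)$. The improvement over the plug-in estimator is logarithmic, so the unspecified constants matter. This leaves two questions: 1) what is the minimax risk itself? 2) does the nesting of the branches affect it?

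Polynomial and trigonometric approximation give optimal rates for many non-smooth functionals (Lepski, Nemirovski, and Spokoiny, 1999; Cai and Low, 2011; Jiao, Han, and Weissman, 2018). For the $\ell_1$ norm of a bounded normal mean, Cai and Low (2011) also found the exact risk, which involves Bernstein's constant. For unbounded means their bounds differ by a constant factor. Work on transport distances in Euclidean space concerns rates (see, e.g., Liang, 2019; Kato and Wang, 2026). We know of no published exact constant for the tree problem, where the counts on different branches are dependent and have unknown, unequal variances.

We answer both questions through a number $B(T)$ attached to the tree. It is the worst-case error in approximating the transport norm by band-limited functions. Write $B(s,d)$ for its supremum over the class and $\Delta=\log_2(2^{d+2}/s)$. For sample sizes $n_1$ and $n_2$, we prove that the minimax risk is

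$$(1+o(1))\Big(\frac1{n_1}+\frac1{n_2}\Big)\frac{B(s,d)^2}{\log(s/d)},\qquad\text{where } B(s,d)^2\sim\beta_*^2Ms\Delta\ \text{ if }\Delta\to\infty. \tag{1}$$

The result covers the whole range treated by Wang, Cai, and Li (2021) and needs no upper bound on the sample sizes. We also prove a version of (1) for individual trees, and exhibit trees on which the interaction between branches strictly lowers the constant.

Several ingredients come from earlier work. The duality between approximation and least favorable priors is that of Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011); see also Polyanskiy and Wu (2019). Jiao, Han, and Weissman (2018) used square roots to obtain pointwise approximations of $|p-q|$. In Gaussian models, Fourier truncation was used by Zhou and Li (2019), and priors with matching Fourier transforms by Cai and Jin (2010) and Kotekal and Gao (2024).

Section 2 introduces the model and $B(T)$, and Section 3 constructs the estimator. Section 4 states the minimax results over the class, and Section 5 treats individual trees. All proofs are in the Supplementary Materials, which follow the concluding remarks.

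## 2 Wasserstein Distance and the Bernstein Constant of a Tree

### 2.1 Wasserstein Distance and the Poisson Model

Let $T=(V,E)$ be a known tree with root $\rho$, branch lengths $L_e$ and height $d(T)$. Let $\tau(e)$ be the set of nodes below $e$. For a vector $w$ indexed by $V$, write $w_e=\sum_{v\in\tau(e)}w_v$. For distributions $P=(p_v)$ and $Q=(q_v)$,

$$D(P,Q)=\sum_{e\in E}L_e|P_e-Q_e|.$$

We observe independent counts $X_v\sim\mathrm{Pois}(n_1p_v)$ and $Y_v\sim\mathrm{Pois}(n_2q_v)$. Put

$$\nu=(1/n_1+1/n_2)^{-1},\qquad a=\nu/n_1,\qquad b=\nu/n_2 .$$

Then $a+b=1$, and $\nu=n/2$ when $n_1=n_2=n$.

Fix $M\ge1$ and let $d\ge\log_2s$. The class $\mathcal T(s,d)$ consists of trees with at most $s$ nodes, at most two children per node, height at most $d$, and $1\le L_e\le M$. Let $R(\hat D;s,d)$ be the supremum of $\mathbb E(\hat D-D(P,Q))^2$ over $T\in\mathcal T(s,d)$ and all $P,Q$, and let $R^*(s,d)=\inf_{\hat D}R(\hat D;s,d)$. The minimax risk on a single tree is denoted by $R^*(T)$.

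### 2.2 The Bernstein Constant of a Tree

Let $\mathcal E_\sigma$ be the space of entire functions on $\mathbb C^k$ that are real on $\mathbb R^k$ and satisfy $|G(z)|\le C(1+|z|)^je^{\sigma|\operatorname{Im}z|}$ for some $C$ and $j$. Here $|\cdot|$ is the Euclidean norm. By the Paley–Wiener–Schwartz theorem, these are exactly the real tempered distributions whose Fourier transform is supported in the closed ball of radius $\sigma$. Define

$$A(F)=\inf_{G\in\mathcal E_1}\ \sup_{\theta\in\mathbb R^k}|F(\theta)-G(\theta)| .$$

This is a seminorm where it is finite, and it is unchanged by adding dummy variables. Set $\beta_*=A(|x|)$. Bernstein proved that $\beta_*$ is the limit of $k$ times the error of best degree-$k$ polynomial approximation of $|x|$ on $[-1,1]$ (see Lubinsky, 2007). Its value is $0.280169\ldots$ (Varga and Carpenter, 1987).

For $S\subset E$ and $w\ge0$, let

$$F_{S,w}(\theta)=\sum_{e\in S}L_e\Big|\sum_{v\in\tau(e)}\sqrt{w_v}\,\theta_v\Big| .$$

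With $w$ ranging over probability vectors, define

$$B(S)=\sup_wA(F_{S,w}),\qquad H(S)=\max_w\sum_{e\in S}L_e\sqrt{w_e}.$$

When $S=E$ we write $B(T)$ and $H(T)$. Their suprema over $\mathcal T(s,d)$ are $B(s,d)$ and $H(s,d)$. None of these quantities involves the sample sizes.

A *clade* is an edge together with all edges below it. We identify its edges with their lower endpoints. For a clade $S$, homogeneity lets us restrict $w$ in the definitions to probability vectors on $S$.

Given an integer $m\ge0$, call $U_m=\{e:|\tau(e)|>m\}$ the *trunk*. The other edges form disjoint maximal clades $S_1,\dots,S_N$ with at most $m$ edges each, which we call the *$m$-clades*. Put

$$B_m=\Big(\sum_{i=1}^NB(S_i)^2\Big)^{1/2},\qquad H_m=H(U_m).$$

**Proposition 1.** *The function $B(S)$ is nondecreasing in $S$, with $B(\{e\})=\beta_*L_e$ and $B(S)\le\beta_*H(S)$. For every $m$,*

$$B_m\le B(T)\le B_m+\beta_*H_m .$$

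**Proposition 2.** *For $T\in\mathcal T(s,d)$ and $m\ge1$, we have $H_m\le C(2^d/m)^{1/2}$ with $C$ absolute. If $s/d\to\infty$, then $B(s,d)^2\asymp H(s,d)^2\asymp s\Delta$. If also $\Delta\to\infty$, then*

$$B(s,d)^2\sim\beta_*^2H(s,d)^2\sim\beta_*^2Ms\Delta .$$

For bounded $\Delta$, approximation problems in at most $m$ variables therefore determine $B(s,d)$ up to a relative error $O(m^{-1/2})$. The bound $\beta_*H(T)$ comes from approximating each branch separately. It is sharp for the hardest tall trees, but not in general.

**Proposition 3.** *Let $T_k$ be the complete binary tree with $k$ generations and unit branches, except that one of each two sibling leaf branches has length $t$. For all but countably many $t\ge1$,*

$$\limsup_{k\to\infty}\frac{B(T_k)}{\beta_*H(T_k)}<1 .$$

## 3 A Band-limited Estimator on a Tree

Throughout this section $1\le L_e\le M$ and $0<\epsilon<1$. The constants $C$ depend only on $(m,M,\epsilon)$.

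### 3.1 Approximation in Square-root Coordinates

For a clade $S$ and $x=(x_v,x'_v)_{v\in S}\in\mathbb R^{2|S|}$, define

$$\Phi_S(x)=\frac14\sum_{e\in S}L_e\Big|\sum_{v\in\tau(e)}(ax_v^2-bx_v'^2)\Big|,\qquad \|x\|_*^2=\frac14\sum_{v\in S}(a^2x_v^2+b^2x_v'^2).$$

At $x_v^2=4n_1p_v$ and $x_v'^2=4n_2q_v$, these become

$$\Phi_S(x)=\nu\sum_{e\in S}L_e|P_e-Q_e|,\qquad \|x\|_*^2=\nu\sum_{v\in S}(ap_v+bq_v). \tag{2}$$

A single function approximates $\Phi_S$ at all abundance levels, so the abundances need not be estimated first.

**Proposition 4.** *For every clade $S$ with at most $\max(m,1)$ edges and every $\sigma\ge1$, there is $G_{S,\sigma}\in\mathcal E_{(1+\epsilon)\sigma}$, even in each coordinate, such that*

$$|G_{S,\sigma}(x)-\Phi_S(x)|\le\frac{B(S)\|x\|_*}{\sigma}+\frac C{\sigma^2}\qquad\text{for all real }x. \tag{3}$$

### 3.2 The Estimator

By evenness, $G_{S,\sigma}(x)=\sum_\alpha c_\alpha\lambda^\alpha$, where $\lambda_j=x_j^2/4$ are the Poisson means. Replace each power of a mean by the corresponding falling factorial of its count, and call the resulting finite sum $\hat G_{S,\sigma}$. Let $\hat G_{e,\sigma}$ be this statistic for a one-edge clade of unit length, evaluated at $(X_e,Y_e)$. For $\sigma\ge\sigma_0\ge1$, the *band-limited estimator on a tree* (BET) is

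$$\hat D_{\rm BET}=\frac1\nu\Big(\sum_{i=1}^N\hat G_{S_i,\sigma}+\sum_{e\in U_m}L_e\hat G_{e,\sigma_0}\Big).$$

**Proposition 5.** *Let $T$ have at most $s$ nodes, height at most $d$, and arbitrary degrees. Put $\kappa=(1+\epsilon)^3$. For all $P$ and $Q$,*

$$|\mathbb E\hat D_{\rm BET}-D(P,Q)|\le\frac{B_m}{\sigma\sqrt\nu}+\frac{\beta_*H_m}{\sigma_0\sqrt\nu}+\frac{Cs}{\nu\sigma_0^2},$$

$$\operatorname{Var}(\hat D_{\rm BET})\le C\,\frac{e^{\kappa\sigma^2}(\nu+s)+e^{\kappa\sigma_0^2}\,d(\nu d+s)}{\nu^2}.$$

## 4 Theoretical Properties

We consider sequences of problems with

$$\frac sd\to\infty\qquad\text{and}\qquad\frac{\nu\Delta\log(s/d)}s\to\infty. \tag{4}$$

The hypotheses of Theorem 1 of Wang, Cai, and Li (2021) give $s/d\to\infty$ and $\nu\log(s/d)\gg s\Delta$, so they imply (4).

**Theorem 1.** *Under (4), the tuning parameters of BET can be chosen so that*

$$R(\hat D_{\rm BET};s,d)\le(1+o(1))\frac{B(s,d)^2}{\nu\log(s/d)}.$$

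No estimator has a smaller leading constant.

**Theorem 2.** *Under (4),*

$$R^*(s,d)\ge(1-o(1))\frac{B(s,d)^2}{\nu\log(s/d)}.$$

Together with Proposition 2, these theorems prove (1). There are two regimes.

- For tall trees, $\Delta\to\infty$, the risk is asymptotic to $\beta_*^2Ms\Delta/\{\nu\log(s/d)\}$. It is attained branch by branch, with $m=0$.
- For short trees, $\Delta=O(1)$, the risk is asymptotic to $B(s,d)^2/(\nu\log s)$. It is attained by correcting clades of slowly growing size.

For comparison, let $\hat P=X/n_1$ and $\hat Q=Y/n_2$.

**Theorem 3.** *If $s/d\to\infty$ and $\nu\Delta/s\to\infty$, then*

$$R(D(\hat P,\hat Q);s,d)\sim\frac{2H(s,d)^2}{\pi\nu}.$$

On tall trees, the maximum risk of the weighted UniFrac distance thus exceeds the minimax risk by a factor asymptotic to $2\log(s/d)/(\pi\beta_*^2)\approx8.11\log(s/d)$.

## 5 Estimation on an Individual Tree

The constant $B(T)$ also describes a given tree, provided its large clades contribute little.

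**Theorem 4.** *Consider trees $T$ with $s\to\infty$ nodes, arbitrary degrees and $1\le L_e\le M$. Suppose that $d(T)=O(s^\gamma)$ for some $0<\gamma<1/2$, and that*

$$\lim_{m\to\infty}\limsup_{s\to\infty}H_m/\sqrt s=0. \tag{5}$$

*If $\nu\log s/s\to\infty$, then $B(T)^2\asymp s$ and*

$$R^*(T)\sim\frac{B(T)^2}{\nu\log s}.$$

*Both conditions on $T$ hold if every clade with $k$ edges has height at most $Ck^\gamma$.*

The theorem applies, in particular, to the trees of Proposition 3. On those trees the minimax risk is smaller, by a constant factor, than the branch-by-branch value $\beta_*^2H(T)^2/(\nu\log s)$.

## 6 Concluding Remarks

We have reduced the exact minimax risk to a deterministic approximation problem and evaluated it for tall trees. For short trees we have no closed form for $B(s,d)$, only the convergent bounds of Propositions 1 and 2. The exact risk remains open when $s/d$ is bounded, and for general individual trees that violate (5). BET is built from best band-limited approximations, and we have not studied its numerical implementation.

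## Supplementary Materials

### S1 Proofs for Section 2

Let $\Psi$ be the space of real Schwartz functions whose Fourier transform has compact support in $\{|t|>1\}$. Every $\psi\in\Psi$ annihilates $\mathcal E_1$, and in particular all polynomials. If $\|\psi\|_1=1$, then $2\psi^+$ and $2\psi^-$ are probability densities.

**Lemma 1.** *If $F$ is continuous with polynomial growth, then*

$$A(F)=\sup\Big\{\int F\psi:\ \psi\in\Psi,\ \|\psi\|_1=1\Big\}.$$

*The infimum defining $A(F)$ is attained when it is finite.*

*Proof.* The supremum $A'$ is at most $A(F)$. If $A'<\infty$, the Hahn–Banach theorem gives $r\in L_\infty$ with $\|r\|_\infty=A'$ and $\int(F-r)\psi=0$ for all $\psi\in\Psi$. The Fourier transform of $F-r$ is then supported in the unit ball. So $F-r$ agrees almost everywhere with some $G\in\mathcal E_1$, and $|F-G|\le A'$ everywhere by continuity. ∎

**Proof of Proposition 1.** A linear form $l$ has $A(|l|)=\beta_*\|l\|$, by rotation and scaling. This gives $B(\{e\})=\beta_*L_e$. Subadditivity of $A$ and the Cauchy–Schwarz inequality give $B(S)\le\beta_*H(S)$ and $B(T)\le B_m+\beta_*H_m$.

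Let $S\subset S'$. By Lemma 1, $A(F_{S,w})$ is lower semicontinuous in $w$, so it suffices to consider $w>0$. The forms $l_e(\theta)=\sum_{v\in\tau(e)}\sqrt{w_v}\theta_v$ are then linearly independent. Choose $h$ with $l_e(h)=0$ on $S$ and $l_e(h)=1$ on $S'\setminus S$. Since $\psi\in\Psi$ annihilates affine functions,

$$\int F_{S',w}(\theta+th)\psi(\theta)\,d\theta\to\int F_{S,w}\psi\qquad(t\to\infty).$$

As $\Psi$ is translation invariant, $B(S')\ge B(S)$.

Finally, for each $S_i$ take a probability vector $w^i$ and $\psi_i\in\Psi$ with $\|\psi_i\|_1=1$. The signed measure

$$\mu=\tfrac12\Big(\bigotimes_i2\psi_i^+-\bigotimes_i2\psi_i^-\Big)$$

has total variation at most one and all moments finite. Its Fourier transform vanishes near the closed unit ball, so $\mu$ annihilates $\mathcal E_1$. For $w=\sum_iW_iw^i$ with $\sum_iW_i=1$, it follows that

$$B\Big(\bigcup_iS_i\Big)\ge\int F_{\cup_i S_i,w}\,d\mu=\sum_i\sqrt{W_i}\int F_{S_i,w^i}\psi_i .$$

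Optimizing and using monotonicity gives $B(T)\ge B_m$. ∎

**Proof of Proposition 2.** Let $k(t)$ be the number of edges crossing distance $t$ from the root. These edges have disjoint descendant sets, and their lower endpoints lie in generations at most $t+1$. Hence $k(t)\le2^{t+1}$, and the sum of $\sqrt{w_e}$ over them is at most $\sqrt{k(t)}$. Also $\int k\le Ms$. Splitting the integral at $\log_2s$ and using Cauchy–Schwarz,

$$H(T)\le\int_0^d\sqrt{k(t)}\,dt\le C\sqrt s+\sqrt{Ms\Delta}.$$

An edge of $U_m$ has at least $\log_2m-1$ generations below its lower endpoint. It therefore lies within distance $d-\log_2m+1$ of the root, and the same integral gives $H_m\le C(2^d/m)^{1/2}$.

The class contains a complete binary tree with at least $s/4$ leaves. For that tree $B(T)\ge B_1\ge\beta_*\sqrt s/2$, which settles the case of bounded $\Delta$.

If $\Delta\to\infty$, put

$$j=\lfloor(d-\log_2s)/M\rfloor,\qquad N=\lfloor s/(j+2)\rfloor\sim Ms/\Delta .$$

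Take a balanced binary tree with $N$ leaves and unit edges. Attach to each leaf a path of $j$ edges of length $M$. The resulting tree $T^\circ$ has $2N-1+Nj\le s$ nodes and height $\lceil\log_2N\rceil+jM\le d$.

Let $T'$ be obtained by replacing each attached path with one edge of length $jM$. Distributions on $T'$ are also distributions on $T^\circ$, so

$$B(T^\circ)^2\ge B(T')^2\ge\beta_*^2N(jM)^2\sim\beta_*^2Ms\Delta .$$

The bound $B\le\beta_*H$ completes the proof. ∎

**Proof of Proposition 3.** The $N=2^{k-1}$ three-clades of $T_k$ are copies of one clade $S$, with a stem of length 1 and leaf branches of lengths 1 and $t$. Giving equal mass to the copies maximizes both the clade part and the trunk part of $H$. Thus $H(T_k)=\sqrt NH(S)+H_3$, with $H_3=O(\sqrt N)$. By Proposition 1, it suffices to prove $B(S)<\beta_*H(S)$.

Let $r(x)=|x|-g(x)$, where $g\in\mathcal E_1$ is a best approximation. The function $r$ is analytic on each open half-line. It is not constant on either, since otherwise $g$ would be affine and $r$ unbounded. So $\mathcal A=\{|r|=\beta_*\}$ is countable. Put $(c_1,c_2)=(1,t)/\sqrt{1+t^2}$ and

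$$\xi(u)=u_3-c_1u_1-c_2u_2 .$$

For a fixed $u\ne0$, at most two values of $t$ give $\xi(u)=0$. Hence $\xi$ is injective on $\mathcal A^3$ for all but countably many $t$. Fix such a $t$.

Suppose that $B(S)=\beta_*H(S)$. Label the leaves $1,2$ and their parent $0$. Choose probability vectors $w^j$ and $\psi_j\in\Psi$ with $\|\psi_j\|_1=1$ and $\int F_{S,w^j}\psi_j\to\beta_*H(S)$. Then $w^j$ tends to the unique maximizer $(0,c_1^2,c_2^2)$ in the definition of $H(S)$. Moreover, each of the unit forms

$$u_1=\theta_1,\qquad u_2=\theta_2,\qquad u_3=\sum_v\sqrt{w^j_v}\,\theta_v$$

satisfies $\int|u_i|\psi_j=\int r(u_i)\psi_j\to\beta_*$.

We claim that the laws of $u=(u_1,u_2,u_3)$ under $|\psi_j|$ are tight. Let $r_0=|x|-|\cdot|*K$, where $\hat K$ is real, even, smooth, supported in $[-1/2,1/2]$ and equal to 1 near 0. Then $r_0$ vanishes at infinity. For $0<\eta<1/2$ put $\phi_\eta(x)=\{\sin(\eta x/2)/(\eta x/2)\}^2$ and

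$$\tilde r(x)=\phi_\eta(x)\frac{r((1-\eta)x)}{1-\eta}+(1-\phi_\eta(x))\,r_0(x).$$

Then $|x|-\tilde r\in\mathcal E_1$, so $\int\tilde r(u_i)\psi_j\to\beta_*$. Also $\tilde r$ vanishes at infinity, and $\|\tilde r\|_\infty\to\beta_*$ as $\eta\to0$. If $|\tilde r|\le\beta_*/2$ outside $[-R,R]$, we obtain

$$\limsup_j\int_{|u_i|>R}|\psi_j|\le2(\|\tilde r\|_\infty-\beta_*)/\beta_* ,$$

which proves the claim.

Let $\mu$ be a weak subsequential limit of the images of $\psi_j$ under $u$. Since $\int|r(u_i)||\psi_j|\to\beta_*$, the measure $\mu$ is carried by $\mathcal A^3$. It is nonzero because $\int r(u_1)\,d\mu=\beta_*$.

For each real $y$, we have $\int\exp\{iy(w_0^j)^{1/2}\theta_0\}\psi_j=0$ once $y^2w_0^j\le1$. In the limit, $\int e^{iy\xi}\,d\mu=0$ for all $y$. So the image of $\mu$ under $\xi$ is zero, and injectivity forces $\mu=0$. This is a contradiction. ∎

### S2 Proofs of the Upper Bounds

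Expanding the squares in $\Phi_S$ gives

$$|\Phi_S(x+h)-\Phi_S(x)|\le C(\|x\|_*|h|+|h|^2). \tag{6}$$

**Proof of Proposition 4.** Fix $y\in\mathbb R^{2|S|}$ and put $\omega_v=(a^2y_v^2+b^2y_v'^2)/4$, so that $\sum_v\omega_v=\|y\|_*^2$. Define an affine map $\theta(x)$ by

$$\sqrt{\omega_v}\,\theta_v(x)=\tfrac12\{ay_v(x_v-y_v/2)-by'_v(x'_v-y'_v/2)\},$$

with $\theta_v=0$ if $\omega_v=0$. Its linear part is a contraction. The identity $x_v^2=2y_v(x_v-y_v/2)+(x_v-y_v)^2$ gives

$$|\Phi_S(x)-F_{S,\omega}(\theta(x))|\le C|x-y|^2 .$$

By homogeneity, $A(F_{S,\omega})\le B(S)\|y\|_*$. Composing a best approximation with $\theta(\cdot)$ yields $G_y\in\mathcal E_1$ such that

$$|\Phi_S(x)-G_y(x)|\le B(S)\|y\|_*+C|x-y|^2\qquad\text{for all }x. \tag{7}$$

Choose a nonnegative Schwartz function $\phi\in\mathcal E_\epsilon$ with integral one. By Poisson summation, $\sum_{y\in\mathbb Z^{2|S|}}\phi(x-y)=1$. Set

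$$G(x)=\sum_{y\in\mathbb Z^{2|S|}}\phi(x-y)G_y(x).$$

By (7), the series converges locally uniformly on real space, and its partial sums are bounded by a fixed polynomial. Each term lies in $\mathcal E_{1+\epsilon}$. Convergence as tempered distributions therefore gives $G\in\mathcal E_{1+\epsilon}$.

Since $\|y\|_*\le\|x\|_*+|x-y|$, (7) also gives $|\Phi_S(x)-G(x)|\le B(S)\|x\|_*+C$. Averaging $G$ over coordinate sign changes preserves both properties and makes it even. As $\Phi_S$ is homogeneous of degree two, $G_{S,\sigma}(x)=\sigma^{-2}G(\sigma x)$ satisfies (3). ∎

**Lemma 2.** *If the counts have means $x_j^2/4$, with $x\ge0$, then*

$$\mathbb E\hat G_{S,\sigma}=G_{S,\sigma}(x),\qquad\operatorname{Var}(\hat G_{S,\sigma})\le C(1+\|x\|_*^2)e^{\kappa\sigma^2}.$$

*Proof.* Write $G=G_{S,\sigma}$ and $G(x)=f(\lambda)=\sum c_\alpha\lambda^\alpha$. Let $Z$ have independent complex coordinates with density $\pi^{-1}e^{-|z|^2}$, and put $\zeta_j=\lambda_j+\sqrt{\lambda_j}Z_j$. For a Poisson count $X$ with mean $\lambda_j$,

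$$\mathbb E(1+t)^X(1+t')^X=e^{\lambda_j(t+t'+tt')}=\mathbb Ee^{t\zeta_j+t'\bar\zeta_j}.$$

Comparing coefficients gives a form of Parseval's identity for Charlier polynomials: for polynomial $f$ and real $c$,

$$\mathbb E\hat G=f(\lambda),\qquad\mathbb E(\hat G-c)^2=\mathbb E|f(\zeta)-c|^2. \tag{8}$$

For our $f$, Cauchy's estimates give $\sum|c_\alpha\zeta^\alpha|\le C'e^{C'\sqrt{|\zeta|}}$ for some $C'$. Thus the Taylor polynomials of $f$, evaluated at $\zeta$, converge in $L_2$. By (8) their estimators are Cauchy in $L_2$, and they converge pointwise to $\hat G$. So (8) holds for $f$.

Let $z_j=2\sqrt{\zeta_j}$ with $\operatorname{Re}z_j\ge0$. Then $f(\zeta)=G(z)$ and $z_j^2-x_j^2=2x_jZ_j$. We have $|z_j+x_j|\ge x_j$ and

$$|z_j^2-x_j^2|^2=(|z_j|^2-x_j^2)^2+4x_j^2(\operatorname{Im}z_j)^2 .$$

Since $z_j=0$ when $x_j=0$, in all cases

$$|z-x|\le2|Z|,\qquad|\operatorname{Im}z|\le|Z|. \tag{9}$$

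Put $g(h)=G(x+h)-\Phi_S(x)$. By (3) and (6), $|g(h)|\le K(1+|h|)^2$ for real $h$, where $K=C(1+\|x\|_*)$. For a real unit vector $u$, the function $t\mapsto g(h+tu)/(t+i)^2$ is bounded by $2K(1+|h|)^2$ on the real line. The Phragmén–Lindelöf principle in the upper half-plane gives, for real $h$ and $y$,

$$|g(h+iy)|\le2K(1+|h|)^2(1+|y|)^2e^{(1+\epsilon)\sigma|y|}.$$

By (8) and (9), the variance is at most $CK^2\,\mathbb E(1+|Z|)^8e^{2(1+\epsilon)\sigma|Z|}$. The inequality $2(1+\epsilon)\sigma|Z|\le\kappa\sigma^2+|Z|^2/(1+\epsilon)$ finishes the proof. ∎

**Proof of Proposition 5.** The vector $w=aP+bQ$ is a probability vector. The bias bound follows from (2), (3), Lemma 2 and the inequalities

$$\sum_iB(S_i)\sqrt{w(S_i)}\le B_m,\qquad\sum_{e\in U_m}L_e\sqrt{w_e}\le H_m .$$

The clade statistics are independent, so their sum has variance at most $Ce^{\kappa\sigma^2}(s+\nu)$.

For the trunk we use the variance-drop argument (see Madiman and Barron, 2007). Let $\hat G_{e,\sigma_0}=\sum_{I\subset\tau(e)}g_{e,I}$ be the Hoeffding decomposition in the independent pairs $(X_v,Y_v)$. For $I\ne\emptyset$, the edges with $I\subset\tau(e)$ have total length at most $d$. By orthogonality and Cauchy–Schwarz,

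$$\operatorname{Var}\Big(\sum_{e\in U_m}L_e\hat G_{e,\sigma_0}\Big)=\sum_{I\neq\emptyset}\mathbb E\Big(\sum_{e\in U_m:\,I\subset\tau(e)}L_eg_{e,I}\Big)^2\le d\sum_{e\in U_m}L_e\operatorname{Var}(\hat G_{e,\sigma_0}). \tag{10}$$

Lemma 2 and $\sum_eL_ew_e\le d$ bound this by $Ce^{\kappa\sigma_0^2}d(s+\nu d)$. ∎

**Proof of Theorem 1.** Write $\ell=\log(s/d)$. Treating $d\ge2\log_2s$ and $d<2\log_2s$ separately shows that, eventually,

$$1\le d/\Delta\le C\ell. \tag{11}$$

Fix $\epsilon$ and take $\sigma^2=\sigma_0^2=(1+\epsilon)^{-4}\ell$. By Proposition 2, there is $\Delta_0$ such that $\beta_*H(s,d)\le(1+\epsilon)B(s,d)$ whenever $\Delta>\Delta_0$ and $s/d$ is large. In that case take $m=0$. When $\Delta\le\Delta_0$, take a fixed $m$ so large that $\beta_*H_m\le\epsilon B(s,d)$ throughout the class. In both cases

$$B_m+\beta_*H_m\le(1+\epsilon)B(s,d).$$

The target risk has order $s\Delta/(\nu\ell)$. By (4), the last bias term $Cs/(\nu\ell)$ in Proposition 5 is of smaller order than the square root of the target.

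Also $s/\nu=o(d\ell)$, so the variance is at most $C\ell e^{\ell/(1+\epsilon)}d^2/\nu$. By (11), its ratio to the target is at most $C\ell^3e^{-\epsilon\ell/(1+\epsilon)}\to0$. Therefore

$$\limsup\ \nu\ell\,R(\hat D_{\rm BET};s,d)/B(s,d)^2\le(1+\epsilon)^6 .$$

Let $\epsilon\to0$ sufficiently slowly. ∎

### S3 Proofs of the Lower Bounds

For a count vector $\alpha$, let

$$\pi_\alpha(x)=\prod_je^{-x_j^2/4}(x_j^2/4)^{\alpha_j}/\alpha_j!$$

be its Poisson probability in square-root coordinates.

**Lemma 3.** *Let $\psi\in\Psi$ be defined on $\mathbb R^k$, with $\|\psi\|_1=1$. Let $\sigma\ge2$, let $x^0\in[0,\infty)^{2k}$, and let $J:\mathbb R^k\to\mathbb R^{2k}$ be a linear isometry. There are probability measures $\mu_\pm$ on $\mathbb R^{2k}$ with the following properties, where $C$ depends only on $\psi$.*

*(i) The difference $\mu_+-\mu_-$ is the image of $2(1-\sigma^{-8})\psi(\theta)\,d\theta$ under $\theta\mapsto x^0+J\theta/\sigma$.*

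*(ii) $\int|x-x^0|^4\,d\mu_\pm\le C\sigma^{-4}$.*

*(iii) The mixtures $\Pi_\pm(\alpha)=\int\pi_\alpha\,d\mu_\pm$ satisfy $\chi^2(\Pi_+,\Pi_-)\le C\sigma^8e^{-\sigma^2}$.*

*Proof.* The function $\pi_\alpha$ is entire. With $z^\#=(|z_j|)_j$, direct calculation gives

$$|\pi_\alpha(z)|=e^{|\operatorname{Im}z|^2/2}\,\pi_\alpha(z^\#). \tag{12}$$

The Fourier support of $\psi$ is covered by finitely many half-spaces $\{\langle t,u_l\rangle>1\}$ with $|u_l|=1$. A smooth partition of unity gives $\psi=\sum_l\psi_l$, where $\psi_l(\theta)=\int e^{i\langle t,\theta\rangle}\chi_l(t)\,dt$. Each $\chi_l$ is smooth with compact support in $\{\langle t,u_l\rangle\ge1+c\}$, for some $c>0$. Integration by parts gives, for $r\ge0$,

$$|\psi_l(\theta+iru_l)|\le\frac{C(1+r)^{k+5}e^{-(1+c)r}}{(1+|\theta|)^{k+5}}\le\frac{Ce^{-r}}{(1+|\theta|)^{k+5}}.$$

In $\int\pi_\alpha(x^0+J\theta/\sigma)\psi_l(\theta)\,d\theta$, shift the contour from $\theta$ to $\theta+i\sigma^2u_l$. This is justified by (12) and the last bound. The argument of $\pi_\alpha$ becomes

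$$z_l(\theta)=x^0+J\theta/\sigma+i\sigma Ju_l .$$

Let $\mu_0$ be the law of $z_l(\theta)^\#$ when $l$ is uniform and $\theta$ has density proportional to $(1+|\theta|)^{-k-5}$. Then (12) yields

$$\Big|\int\pi_\alpha(x^0+J\theta/\sigma)\psi(\theta)\,d\theta\Big|\le Ce^{-\sigma^2/2}\int\pi_\alpha\,d\mu_0. \tag{13}$$

Define $\mu_\pm$ as $(1-\sigma^{-8})$ times the image of $2\psi^\pm$, plus $\sigma^{-8}\mu_0$. Property (i) is immediate. Since $|z_l(\theta)^\#-x^0|\le|\theta|/\sigma+\sigma$, the fourth moment of $\mu_0$ about $x^0$ is at most $C\sigma^4$, which gives (ii). Finally, (iii) follows from (13) and $\Pi_-(\alpha)\ge\sigma^{-8}\int\pi_\alpha\,d\mu_0$. ∎

**Lemma 4.** *Fix $m\ge1$. Consider trees whose number $N$ of $m$-clades tends to infinity, with all clade edges of length in $[1,M]$. Suppose that the trunk has total length $O(N)$, that $d(T)=o(\sqrt N)$, and that $\nu\log N/N\to\infty$. Then*

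$$R^*(T)\ge(1-o(1))\frac{B_m^2}{\nu\log N}.$$

*Proof.* Fix $0<\epsilon<1/4$. Put $\sigma^2=(1+\epsilon)\log N$ and $\delta=N/(\nu\sigma^2)\to0$.

*Step 1: the priors.* The clades have finitely many shapes, and their lengths range over a compact set. For each shape, $B(S)$ is at least $\beta_*$, and it is Lipschitz in the lengths because $A$ is a seminorm. For fixed $(w,\psi)$, the integral $\int F_{S,w}\psi$ is continuous in the lengths. By Lemma 1 and compactness, we can choose probability vectors $w^i$ and unit-norm $\psi_i\in\Psi$ from a fixed finite list so that

$$\int F_{S_i,w^i}\psi_i\ge(1-\epsilon)B(S_i).$$

All constants below are therefore uniform in $i$ and along the sequence.

Let $W_i=(1-2\epsilon)B(S_i)^2/B_m^2\asymp1/N$. Independently for each clade, draw $x^i$ from the measure $\mu_\pm$ of Lemma 3, with $\psi=\psi_i$ and

$$x^0=\big(2\sqrt{n_1W_iw^i},\,2\sqrt{n_2W_iw^i}\big),\qquad J\theta=(\sqrt a\,\theta,-\sqrt b\,\theta).$$

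On $S_i$, set $p_v=x_v^2/(4n_1)$ and $q_v=x_v'^2/(4n_2)$ with $x=x^i$.

Let $v_i$ be the node from which $S_i$ hangs. If $v_i\neq\rho$, add mass $\epsilon W_i$ to $P$ at $v_i$. This will make the trunk's contribution almost linear. All other non-root masses are zero. Define $p_\rho$ and $q_\rho$ so that both totals equal one; Step 3 ensures that they are positive.

By Lemma 3(ii), and because $1/(\nu\sigma^2)\le C\delta W_i$,

$$\mathbb E_\pm(P(S_i)-W_i)^2\le\frac{CW_i}{n_1\sigma^2},\qquad\mathbb E_\pm(Q(S_i)-W_i)^2\le\frac{CW_i}{n_2\sigma^2}. \tag{14}$$

Both bounds are at most $C\delta W_i^2$. The masses $P(S_i)$ and $Q(S_i)$ are polynomials in $x^i$. By Lemma 3(i), each has the same mean under the two priors.

*Step 2: separation.* Let $\xi_i=\epsilon W_i+P(S_i)-Q(S_i)$. For a trunk edge $e$, the difference $P_e-Q_e$ is the sum of $\xi_i$ over the clades below $e$. Let $\bar W_e>0$ be the sum of their $W_i$. By (14), this difference eventually has mean at least $\epsilon\bar W_e/2$ and variance at most $C\bar W_e/(\nu\sigma^2)$. The inequality $z^-\le(z-c)^2/(4c)$, valid for $c>0$, gives

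$$\mathbb E_\pm(P_e-Q_e)^-\le C/(\nu\sigma^2).$$

Summing over the trunk, $\mathbb E_\pm|D(P,Q)-D'|\le C\delta$, where

$$D'=\sum_i\big\{\Phi_{S_i}(x^i)/\nu+\operatorname{dist}(\rho,v_i)\,\xi_i\big\}.$$

The terms of $D'$ are independent, and $\|x^0\|_*^2=\nu W_i$ for clade $i$. So (6), Lemma 3(ii) and (14) give

$$\operatorname{Var}_\pm(D')\le C(1+d(T)^2)/(\nu\sigma^2)=o(\delta).$$

Hence $D(P,Q)=\mathbb E_\pm D'+o_{\mathbb P}(\sqrt\delta)$ under the respective priors.

Using $an_1=bn_2=\nu$ and $a+b=1$, expansion of the squares gives

$$\Big|\Phi_{S_i}(x^0+J\theta/\sigma)-\frac{\sqrt{\nu W_i}}\sigma F_{S_i,w^i}(\theta)\Big|\le\frac{C|\theta|^2}{\sigma^2}.$$

By Lemma 3(i), the half-gap $g=(\mathbb E_+D'-\mathbb E_-D')/2$ satisfies

$$g\ge(1-\sigma^{-8})(1-\epsilon)\sqrt{1-2\epsilon}\,\frac{B_m}{\sigma\sqrt\nu}-C\delta. \tag{15}$$

The first term has order $\sqrt\delta$, so it dominates the second.

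*Step 3: indistinguishability.* By Lemma 3(iii), the $\chi^2$ divergence between the two laws of the non-root counts is at most

$$(1+C\sigma^8N^{-1-\epsilon})^N-1\to0 .$$

The root mass $p_\rho$ has the same mean $\bar p$ under both priors. By (14), eventually $\bar p\ge\epsilon$, and $\operatorname{Var}_\pm(p_\rho)\le C/(n_1\sigma^2)$. Thus $|p_\rho-\bar p|\le(n_1\sigma)^{-1/2}$ with probability tending to one. On this event $p_\rho>0$, and

$$\mathrm{KL}\big(\mathrm{Pois}(n_1p_\rho)\,\|\,\mathrm{Pois}(n_1\bar p)\big)\le n_1(p_\rho-\bar p)^2/\bar p\le1/(\epsilon\sigma)\to0 .$$

The same holds for $q_\rho$.

Condition each prior on these two events and on $|D(P,Q)-\mathbb E_\pm D'|\le\epsilon g$. This changes each prior by $o(1)$ in total variation, and the conditioned priors are supported on pairs of probability vectors. Replacing the root counts by independent Poisson variables with the fixed means also changes each law of the data by $o(1)$. The two laws of the full data are therefore at total variation distance $o(1)$.

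The values of $D(P,Q)$ under the conditioned priors lie in two intervals at distance $2(1-\epsilon)g$. For any real number, the average of its squared distances to these intervals is at least $(1-\epsilon)^2g^2$. Integrating against the minimum of the two laws of the data gives

$$R^*(T)\ge(1-o(1))(1-\epsilon)^2g^2 .$$

Apply (15) and let $\epsilon\to0$. ∎

**Proof of Theorem 2.** By passing to subsequences, assume that $\Delta\to\infty$ or that $\Delta$ is bounded.

If $\Delta\to\infty$, take $T^\circ$ and $T'$ from the proof of Proposition 2. Then $R^*(s,d)\ge R^*(T^\circ)\ge R^*(T')$. Since $N\sim Ms/\Delta$, (11) gives $\log N\sim\log(s/d)$, and (4) gives $\nu\log N/N\to\infty$. After dividing all lengths by $jM$, the tree $T'$ satisfies the hypotheses of Lemma 4 with $m=1$. Hence

$$R^*(s,d)\ge(1-o(1))\frac{\beta_*^2N(jM)^2}{\nu\log N}\sim\frac{B(s,d)^2}{\nu\log(s/d)}.$$

If $\Delta$ is bounded, then $d=O(\log s)$ and $\log(s/d)\sim\log s$. Choose $T\in\mathcal T(s,d)$ with $B(T)\sim B(s,d)$. By Propositions 1 and 2,

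$$B_m\ge(1-Cm^{-1/2}-o(1))B(s,d),$$

with $C$ independent of $m$. Since $B_m^2\le N(\beta_*mM)^2$, we have $N\asymp s$ for each large fixed $m$. Apply Lemma 4 and let $m\to\infty$. ∎

### S4 Proofs of Theorems 3 and 4

**Proof of Theorem 3.** The variable $Z_e=(\hat P_e-\hat Q_e)-(P_e-Q_e)$ is centered and has variance $w_e/\nu$, where $w=aP+bQ$.

We use the $L_1$ Berry–Esseen inequality. A sum of independent centered variables $\xi_i$ with total variance $v$ is within 1-Wasserstein distance $C\sum\mathbb E|\xi_i|^3/v$ of $N(0,v)$ (see Chen, Goldstein, and Shao, 2011). Splitting each Poisson count into arbitrarily many independent pieces gives

$$\Big|\mathbb E|Z_e|-\sqrt{2w_e/(\pi\nu)}\Big|\le C/\nu .$$

The absolute bias is at most $\sum_eL_e\mathbb E|Z_e|$, with equality when $P=Q$. Its supremum is therefore

$$\sqrt{2/(\pi\nu)}\,H(s,d)+O(s/\nu),$$

and the remainder is negligible because $\nu\Delta/s\to\infty$. The argument of (10) bounds the variance by $d^2/\nu$, which is $o(s\Delta/\nu)$ by (11). ∎

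**Proof of Theorem 4.** Taking $w$ uniform on the lower endpoints of the trunk edges gives $|U_m|\le H_m^2$. By (5), $N\asymp s$ for every large fixed $m$. Proposition 1, applied with one such $m$, gives $B(T)^2\asymp s$. Hence $\lim_m\limsup_sH_m/B(T)=0$. Lemma 4 and the bound $B_m\ge B(T)-\beta_*H_m$ now give the lower bound.

For the upper bound, apply Proposition 5 with $\sigma^2=(1+\epsilon)^{-4}\log s$ and $\sigma_0^2=(1-2\gamma)\sigma^2$. Since $s/\nu=o(\log s)$, the variance is $O(s^{1-c}/\nu)$ for some $c>0$. The bias is at most

$$\frac{B(T)+\beta_*H_m/\sqrt{1-2\gamma}+o(\sqrt s)}{\sigma\sqrt\nu}.$$

Let $s\to\infty$, then $m\to\infty$ and $\epsilon\to0$.

For the last assertion we use the path decomposition in Proposition 2 of Wang, Cai, and Li (2021). An edge with $2^j<|\tau(e)|\le2^{j+1}$ cannot have two incomparable edges of the same kind below it. These edges therefore form at most $s/2^j$ paths with disjoint descendant sets. Each path has length $O(2^{j\gamma})$, so by Cauchy–Schwarz they contribute $O(\sqrt s\,2^{j(\gamma-1/2)})$ to $H_m$. Summing over $j$ with $2^{j+1}>m$ gives $H_m=O(\sqrt s\,m^{\gamma-1/2})$, which is (5). The height condition is immediate. ∎
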